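# Differentially Private Frequency Lists with the Optimal Constant

Claude

*Autonomous unpublished manuscript*

*Or, exactly how much distortion privacy requires*

***Abstract*—A frequency list records how many of $N$ users chose the most popular password, the second most popular, and so on. Blocki, Datta and Bonneau showed that it can be released under $\epsilon$-differential privacy with L1 error $O(\sqrt N/\epsilon)$. Suresh and Manurangsi later found the optimal error up to constant factors. We remove those factors. The optimal error is $(1+o(1))\,C(\epsilon)\sqrt N$, where $C(\epsilon)$ is given by a variational formula. This holds uniformly in $\epsilon$, as soon as $N$ is large compared with $1+\epsilon^{-1}\ln(e+\epsilon^{-1})$. For every fixed $\eta>0$ we give an $\epsilon$-differentially private mechanism that comes within a factor $1+\eta$ of the optimum, needs no bound on $N$, and takes time $O(\sqrt N\log N)$. We show that $C(\epsilon)\sim2\sqrt2\,e^{-\epsilon}$ as $\epsilon\to\infty$, and that $C(\epsilon)\sim\kappa\sqrt{\ln(1/\epsilon)/\epsilon}$ as $\epsilon\to0$ for a constant $0.36<\kappa<1.16$. For fixed $\epsilon$ the threshold is sharp: every mechanism has an input on which it beats the constant by a fixed margin only with probability $e^{-\Omega(\sqrt N)}$. We also answer two questions left open by Manurangsi.**

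## I. Introduction

The frequency list of a password dataset is the sorted sequence $f_1\ge f_2\ge\cdots$ of password counts, with the passwords omitted. It tells an analyst how many accounts fall to any given number of guesses. An exact list can also expose a user to someone who knows the other users' passwords. Blocki, Datta and Bonneau [2] therefore studied its release under differential privacy, and used their method to publish statistics for about 70 million Yahoo! users.

Their main accuracy theorem [2, Theorem 2] concerns the exponential mechanism. For $\epsilon>48\pi^2/\sqrt N$ and $\delta\ge e^{1-\sqrt N/2}$, with probability at least $1-\delta$, its L1 error is at most
$$\frac{\big(4\pi\sqrt{2/3}+o(1)\big)\sqrt N+(4+o(1))\ln(1/\delta)}{\epsilon}.$$
Suresh [15] and Manurangsi [11] then determined the order of the optimal expected error. It is $\Theta(e^{-\epsilon}\sqrt N)$ for $\epsilon\ge1$. For small $\epsilon$ it is $\Theta(\sqrt{N\ln(1/\epsilon)/\epsilon})$, until this reaches $N$. These results do not show that a leading constant exists, or how to approach it.

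A small example shows the difficulty. The list $(6)$ has three neighbors, whereas $(3,2,1)$ has seven. The seven changes also interact: one cannot both lower the second entry and raise the third. So the amount that must be hidden depends on the shape of the list, which is itself private. Spending a fixed share of the privacy budget to learn the shape already loses a constant factor.

**Contributions:** We characterize the leading constant at every privacy level and approach it efficiently.

- Theorem 1, our main result, gives upper and lower bounds that agree to a factor $1+o(1)$, uniformly in $\epsilon$. The upper bound holds in expectation and with high probability, under pure differential privacy.
- Theorem 2 bounds the constant explicitly and gives its asymptotics at both ends.
- Theorem 4 achieves error $O(e^{-\epsilon}\sqrt N)$ for all $N\ge1$ and $\epsilon\ge1$ without a known bound on $N$. Theorem 5(a) shows that this error is necessary even if accuracy is required only for lists of size exactly $N$. Both questions were posed in [11, Section 6].
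- Theorem 5(b) shows that beating the constant is exponentially unlikely on a worst-case input.

The idea is to draw the list as a Young diagram and cover most of its boundary by a chain of small rectangles. The optimal errors of the rectangles add up to a lower bound. Our mechanism matches this sum by locating the rectangles from a few rows that lie *between* them. Each rectangle can then use essentially the whole privacy budget.

## II. Background

### A. Integer Partitions

A partition is a non-increasing sequence $f$ of non-negative integers with finite sum $|f|$. Let $\mathcal P$ be the set of partitions. We measure error by $\|f-g\|=\sum_i|f_i-g_i|$, which is twice the quantity **dist** of [2].

We identify $f$ with its diagram, the set of cells $(i,j)$ with $1\le j\le f_i$. Then $\|f-g\|$ counts the cells lying in exactly one diagram. The column lengths $f^*_j=|\{i:f_i\ge j\}|$ form the conjugate partition, and $\|f^*-g^*\|=\|f-g\|$. We write $x_+=\max(x,0)$, entrywise for vectors.

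We use two elementary facts throughout. Sorting a non-negative vector does not increase its distance to a partition. Replacing a real number by the nearest non-negative integer at most doubles its distance to any non-negative integer.

### B. Differential Privacy

Two partitions are *neighbors* if their distance is $1$.

**Definition 1** ([3], [4]). *A mechanism $\mathcal A$ is $(\epsilon,\delta)$-differentially private if $\Pr[\mathcal A(f)\in S]\le e^\epsilon\Pr[\mathcal A(f')\in S]+\delta$ for all neighbors $f,f'$ in its domain and all $S$. If $\delta=0$ we call it $\epsilon$-DP.*

We use post-processing, composition and group privacy [4], together with the following standard mechanisms.

- Suppose a vector changes by at most $1$ in L1 between neighbors. Adding independent $\mathrm{Lap}(1/\epsilon)$ noise, of density proportional to $e^{-\epsilon|z|}$, is $\epsilon$-DP [3].
- For integer vectors one may instead use $\mathrm{Geo}(\epsilon)$, with mass proportional to $e^{-\epsilon|z|}$ on $\mathbb Z$ [7]. Its mean absolute value is $1/\sinh\epsilon\le1/\epsilon$.
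- Sampling $y$ with probability proportional to $e^{-\beta s(f,y)}$ is $2\beta\Delta$-DP if $s$ changes by at most $\Delta$ between neighbors [12].

**Fact 1.** *Suppose the stages of a mechanism read fixed, disjoint sets of rows, and each stage is $\epsilon$-DP for every value of the earlier outputs. Then the mechanism is $\epsilon$-DP.*

Indeed, passing to a neighbor changes the conditional law of at most one stage.

### C. Goal

We want the asymptotics of
$$R_\epsilon(N)=\inf_{\mathcal A}\ \max_{|f|\le N}\ \mathbb E\|\mathcal A(f)-f\|,$$
where $\mathcal A$ ranges over $\epsilon$-DP mechanisms on $\{f:|f|\le N\}$. These mechanisms know $N$ and have unlimited time. Ours will be private on all of $\mathcal P$.

Partitions are stored as sorted lists of (value, multiplicity) pairs, of which there are at most $\sqrt{2|f|}$. Real arithmetic, $\exp$, $\ln$, rounding and uniform sampling have unit cost. Throughout,
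$$q=e^{-\epsilon},\qquad L=\ln(e+1/\epsilon).$$

## III. Analysis of the Optimal Distortion

*a) Boxes and chains:* The *box* $\mathcal B(a,b)$ consists of the partitions with at most $a$ nonzero entries, each at most $b$. Let $r_\epsilon(a,b)$ be the least worst-case expected error of an $\epsilon$-DP mechanism from $\mathcal B(a,b)$ to itself. It is the value of a finite linear program, and is non-increasing in $\epsilon$.

**Definition 2.** *A chain is a finite sequence $\Gamma=((a_1,b_1),\dots,(a_m,b_m))$ of integer pairs with $a_j\ge1$ and $b_j\ge0$. Its value and size are*
$$v(\Gamma)=\sum_jr_\epsilon(a_j,b_j),\qquad|\Gamma|=\sum_{i\le j}a_ib_j .$$
*We define*
$$C(\epsilon)=\sup_{|\Gamma|>0}\frac{v(\Gamma)}{\sqrt{|\Gamma|}},\qquad\kappa=\sup_{\epsilon>0,\ a,b\ge1}r_\epsilon(a,b)\sqrt{\frac{\epsilon}{ab}} .$$

*b) The constant is optimal and attainable:*

**Theorem 1.** *For every $\eta\in(0,1)$ there is $A$, depending only on $\eta$, such that the following hold for every $\epsilon>0$, with $N_0=A(1+L/\epsilon)$.*

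*(a) There is an $\epsilon$-DP mechanism on $\mathcal P$ which, on every input $f$ of size $N\ge N_0$, takes expected time at most $A\sqrt N\ln N$ and returns a partition $\tilde f$ with*
$$\mathbb E\|\tilde f-f\|\le(1+\eta)\,C(\epsilon)\sqrt N .$$
*Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\|\tilde f-f\|\le(1+\eta)\,C(\epsilon)\sqrt N+A\,(1+1/\epsilon)\ln(2/\delta).$$

*(b) For every $N\ge N_0$ we have $R_\epsilon(N)\ge(1-\eta)\,C(\epsilon)\sqrt N$.*

Part (a) is proved in Section IV and part (b) in Section V.

**Theorem 2.** *For every $\epsilon>0$,*
$$\sqrt2\left(1-\frac1{\sqrt{1+4e^{-\epsilon}}}\right)\le C(\epsilon)\le\frac{\sqrt2}{\sinh\epsilon}.$$
*In particular $C(\epsilon)\sim2\sqrt2\,e^{-\epsilon}$ as $\epsilon\to\infty$. As $\epsilon\to0$ we have $C(\epsilon)\sim\kappa\sqrt{\ln(1/\epsilon)/\epsilon}$, and $0.36<\kappa\le2/\sqrt3$.*

The proof is in the appendix. Returning the empty list has error $N$, so for small $\epsilon$ Theorem 1(b) requires $N=\Omega(L/\epsilon)$. The range of $N$ is therefore best possible up to the constant. Table I compares the coefficients.

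| $\epsilon$ | Bound of [2] | Bound from the proof of [11, Thm. 6] | Interval containing $C(\epsilon)$ |
|---|---|---|---|
| 1 | 10.3 | 3.40 | [0.514, 1.204] |
| 2 | 5.13 | 1.10 | [0.275, 0.390] |
| 4 | 2.57 | 0.147 | [0.0491, 0.0519] |
| 8 | 1.28 | 0.00268 | [0.000947, 0.000949] |

TABLE I: Asymptotic coefficient of $\sqrt N$ in the L1 error. The third column is $4/\sinh\epsilon$.

*c) Errors add along a chain:* Given $g^j\in\mathcal B(a_j,b_j)$, add $b_{j+1}+\dots+b_m$ to each of the $a_j$ entries of $g^j$ and concatenate the results. This gives a partition $\Phi(g^1,\dots,g^m)$ of size at most $|\Gamma|$.

**Lemma 1.** *$R_\epsilon(|\Gamma|)\ge v(\Gamma)$ and $r_\epsilon(\sum_ja_j,\sum_jb_j)\ge v(\Gamma)$.*

*Proof:* By the minimax theorem, there is a distribution $\pi_j$ on $\mathcal B(a_j,b_j)$ under which every $\epsilon$-DP mechanism has average error at least $r_\epsilon(a_j,b_j)$. Draw the $g^j\sim\pi_j$ independently. Let $y$ be the output of an $\epsilon$-DP mechanism on $\Phi(g)$.

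Obtain $y^j\in\mathcal B(a_j,b_j)$ from the $j$th group of entries of $y$ by subtracting the offset and clipping to $[0,b_j]$. Then $\|y-\Phi(g)\|\ge\sum_j\|y^j-g^j\|$. With the other boxes fixed, $g^j\mapsto y^j$ is $\epsilon$-DP. So the $j$th term has mean at least $r_\epsilon(a_j,b_j)$. Both claims follow, since $\Phi(g)$ also lies in $\mathcal B(\sum a_j,\sum b_j)$. ∎

Let $\Gamma^t$ be $\Gamma$ with each pair repeated $t$ times in place. It has value $t\,v(\Gamma)$ and size at most $t^2|\Gamma|$. Hence
$$\liminf_{N\to\infty}R_\epsilon(N)/\sqrt N\ge C(\epsilon).\tag{1}$$

*d) Estimates for one box:* The next two lemmas are proved in the appendix.

**Lemma 2.**

*(a) $r_\epsilon(a,b+b')\le r_\epsilon(a,b)+r_\epsilon(a,b')$.*

*(b) If $k,l\ge1$ are integers with $ka'\le a$ and $lb'\le b$, then $kl\,r_{kl\epsilon}(a',b')\le r_\epsilon(a,b)$.*

*(c) $r_\epsilon(a,b)\le\min(a,b)/\sinh\epsilon$.*

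*(d) $r_\epsilon(a,b)\le2\sqrt{ab/(3\epsilon)}$.*

**Lemma 3.** *For $k\ge1$ we have $r_\epsilon(k,k)\ge(2k-1)q(1-3q)$. Also $\liminf_k r_\epsilon(k,k)/k\ge1-(1+4q)^{-1/2}$.*

## IV. Differentially Private Mechanisms

### A. Small Boxes

A box with $O(1/\epsilon)$ cells can have a very large linear program. We show that a program of bounded size is almost as good, and even leaves a little privacy budget unspent.

**Lemma 4.** *For every $T\ge1$ there is $\gamma\in(0,1/2]$ such that, whenever $\epsilon ab\le T$, some $(1-\gamma)\epsilon$-DP mechanism from $\mathcal B(a,b)$ to itself has expected error at most $r_\epsilon(a,b)+1/\epsilon$ on every input. It reads $O_T(1)$ entries and uses $O_T(1)$ operations.*

The mechanism reads the diagram on a coarse grid with a secret random offset. The proof is in the appendix.

### B. Moderate and High Privacy

Fix $\bar\epsilon\ge1$ and let $\epsilon\le\bar\epsilon$. In this range, constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\bar\epsilon$. By Theorem 2,
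$$C(\epsilon)=\Theta\big(\sqrt{L/\epsilon}\big).\tag{2}$$
Let $\alpha\le1/12$ be the reciprocal of an integer, small enough in terms of $\bar\epsilon$. The algorithm receives a real size estimate $n\ge n_0:=\alpha^{-16}L/\epsilon$. Set
$$\Lambda=\sqrt{nL/\epsilon},\quad\tau=\frac{\alpha\Lambda}n,\quad h=\lceil\alpha\epsilon\Lambda\rceil,\quad K=\alpha^{-5},\quad T=\alpha^{-13},\quad M=\frac1{\alpha\epsilon},$$
and take $\gamma$ from Lemma 4. The optimal error has order $\Lambda$, so we can afford extra errors of order $\alpha\Lambda$.

We divide the rows without looking at $f$.

- The *head* consists of the first $h$ rows.
- Put $i_0=h+1$, $k_s=\lceil\tau i_s\rceil$ and $i_{s+1}=i_s+k_s$. *Block* $s$ consists of rows $i_s,\dots,i_{s+1}-1$. Let $J\ge0$ be least with $i_{JK}\ge n/h$.
- For $0\le j\le J$, *separator* $j$ is block $jK$. It has $d_j=k_{jK}$ rows.
- For $1\le j\le J$, *group* $j$ consists of the $K-1$ blocks between separators $j-1$ and $j$. Let $a_j$ be its number of rows.
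- The *tail* consists of all rows after separator $J$.

**Algorithm 1.** All Laplace noise is $\mathrm{Lap}(2/\epsilon)$. To round means to take the nearest non-negative integer.

1. Add noise to each head entry and round.
2. Add noise to the first $h$ column lengths of the tail. Round, sort and conjugate to estimate the tail.
3. Add noise to the sum over each separator $j$, and divide by $d_j$ to get $\hat\mu_j$. Estimate all its entries by $\hat\mu_j$, rounded.
4. For each group $j$, set
$$\ell_j=\lfloor\hat\mu_j-M/d_j\rfloor_+,\qquad u_j=\max\big(\ell_j,\lceil\hat\mu_{j-1}+M/d_{j-1}\rceil\big),\qquad w_j=u_j-\ell_j .$$
   - If $\epsilon a_jw_j\le T$, the group is *small*. Clip its entries to $[\ell_j,u_j]$ and subtract $\ell_j$. Apply Lemma 4 on $\mathcal B(a_j,w_j)$, and add $\ell_j$ back.
   - Otherwise the group is *large*. Estimate each of its blocks by a rounded noisy mean, as in step 3.
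5. Concatenate the estimates and sort them to get $\tilde f$.

**Theorem 3.** *Algorithm 1 is $(1-\gamma)\epsilon$-DP on $\mathcal P$. For each $f$ with $|f|\le n$ there is a chain $\Gamma_f=((a_j,b_j))_{j\le J}$ with*
$$|\Gamma_f|\le|f|+\alpha n,\qquad\sum_ja_jb_j\le12\alpha^{-6}\Lambda,\tag{3}$$
*such that, for $\lambda=\alpha\epsilon/T$,*
$$\mathbb E\,e^{\lambda\|\tilde f-f\|}\le\exp\big(\lambda\,[\,v(\Gamma_f)+O(\alpha\Lambda)\,]\big).\tag{4}$$

The proof is in the appendix. Inequality (5) there shows that the algorithm handles $O(\epsilon\Lambda/\alpha)=O(\sqrt n/\alpha)$ blocks, head rows and tail columns. Once prefix sums are computed, each query to $f$ is a binary search. The running time is thus $O_\alpha(\sqrt m\log m)$ with $m=n+|f|+2$.

### C. Low Privacy

For large $\epsilon$ it suffices to cover the diagram by about $\sqrt{2N}$ rows and columns and add noise to their lengths. The private choice of cover can fail with probability much larger than $e^{-\epsilon}$. A stopping rule repairs such failures.

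**Algorithm 2.** The parameters are $\epsilon\ge1$ and $0<\beta\le1/12$.

1. Draw an integer $b\ge0$ with probability proportional to $\exp(-\beta(b+f^*_{b+1}))$. Put $g=(f-b)_+$.
2. Let $s(a)=\sum_{i>a}g_i$. Draw an integer $a\ge0$ with probability proportional to $\exp(-\beta(a+2s(a)))$.
3. Add independent $\mathrm{Geo}(\epsilon-6\beta)$ noise to $f^*_1,\dots,f^*_b$, and then to $g_1,g_2,\dots$ in turn. Stop at the first $i>a$ whose noisy value is at most $0$.
4. Replace negative values by $0$ and sort each of the two lists. Return the conjugate of the first list plus the second list.

**Theorem 4.** *Algorithm 2 is $\epsilon$-DP on $\mathcal P$. Let $N=|f|$ and $\nu=1/\sinh(\epsilon-6\beta)$. There is $c=c(\beta)$ such that the expected time is at most $c\sqrt{N+1}\ln(N+2)$ and the expected error is at most*
$$B:=\nu\big(\sqrt{2N}+c\ln(N+2)\big).$$
*For every $\delta\in(0,1)$, the error is at most $(1+\beta)B+c\ln(2/\delta)$ with probability at least $1-\delta$.*

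The proof is in the appendix. With $\beta=1/12$, the expected error is $O(e^{-\epsilon}\sqrt N)$ for every $N\ge1$. This removes the additive term $e^{-\Omega(N)}$ that [11] incurs when $N$ is unknown.

### D. Proof of Theorem 1(a)

By Theorem 2, $\sqrt2\,\nu/C(\epsilon)\to e^{6\beta}$ as $\epsilon\to\infty$. Choose $\beta$ small and then $\bar\epsilon$ large, in terms of $\eta$. For large enough $A$, Theorem 4 proves the claim for all $\epsilon>\bar\epsilon$.

Now let $\epsilon\le\bar\epsilon$. Draw $Z\sim\mathrm{Lap}(1/(\gamma\epsilon))$ and run Algorithm 1 with $n=\max(n_0,\frac32(N+Z))$. If its output has size above $2n$, return the empty list instead. By composition this is $\epsilon$-DP. Take $A\ge\alpha^{-16}$, so that $N\ge n_0$.

If $|Z|\le N/3$, then $N\le n\le2N$, and substituting the empty list can only reduce the error. By (2) and (3), the bracket in (4) is at most
$$C(\epsilon)\sqrt{(1+2\alpha)N}+O(\alpha\Lambda)\le(1+O(\alpha))\,C(\epsilon)\sqrt N=:V.$$
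If $|Z|>N/3$, the error is at most $N+2n\le15|Z|$.

By Jensen's inequality the expected error is at most $V+15/(\gamma\epsilon)$. By Markov's inequality and the Laplace tail, with probability at least $1-\delta$ the error is at most
$$V+\Big(\frac T{\alpha\epsilon}+\frac{15}{\gamma\epsilon}\Big)\ln\frac2\delta .$$
Choose $\alpha$ so that $V\le(1+\eta/2)C(\epsilon)\sqrt N$. Then choose $A$ so that $15/(\gamma\epsilon)\le\min\big(N,\frac\eta2C(\epsilon)\sqrt N\big)$, which (2) permits. Now $n$ has an exponential tail on the scale $N$, so the expected time is $O_\alpha(\sqrt N\log N)$. Enlarging $A$ gives all the stated bounds. ∎

## V. Lower Bounds

### A. Proof of Theorem 1(b)

Inequality (1) treats fixed $\epsilon$. To make it uniform, we use the mechanism itself to produce good chains of every sufficiently large size.

First consider large $\epsilon$. Take $t=\lfloor\sqrt{2N}/k\rfloor-1$ copies of $(k,k)$, where $k=\lfloor N^{1/4}\rfloor$. This chain has size $k^2t(t+1)/2\le N$. By Lemma 3 its value is at least $(1-O(N^{-1/4}))\,2\sqrt{2N}\,q(1-3q)$. Since $C(\epsilon)\le2\sqrt2\,q/(1-q^2)$, Lemma 1 proves the claim for all $\epsilon$ above some $\bar\epsilon(\eta)$.

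Now let $\epsilon\le\bar\epsilon$, write $C=C(\epsilon)$, and let $N'\ge n_0$ be real. By (1) there is an integer $n\ge N'$ with $R_\epsilon(n)\ge(1-\alpha)C\sqrt n$. Algorithm 1 has at least this expected error on some $f$ with $|f|\le n$. By (2), (4) and Jensen's inequality,
$$v(\Gamma_f)\ge(1-O(\alpha))\,C\sqrt n .$$

Form a chain $\Gamma$ by keeping each pair of $\Gamma_f$ independently with probability $p=\sqrt{N'/n}$. Then $\mathbb E\,v(\Gamma)\ge(1-O(\alpha))C\sqrt{N'}$. By (3),
$$\mathbb E|\Gamma|\le p^2|\Gamma_f|+p\sum_ja_jb_j\le(1+\alpha)N'+12\alpha^{-6}\sqrt{N'L/\epsilon}\le(1+2\alpha)N'.$$
Put $x=v(\Gamma)/(C\sqrt{N'})$ and $y=\sqrt{|\Gamma|/N'}$. Some outcome satisfies $2x-y^2\ge1-c\alpha$, where $c=c(\bar\epsilon)$. The definition of $C$ gives $0\le x\le y$. Hence $(1-x)^2\le c\alpha$ and $(1-y)^2\le c\alpha$.

Apply this with $N'=N/(1+\sqrt{c\alpha})^2$. The resulting chain has size at most $N$ and value at least $\frac{1-\sqrt{c\alpha}}{1+\sqrt{c\alpha}}\,C\sqrt N$. Choose $\alpha$ small, then $A$ large, and apply Lemma 1. ∎

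*Approximate privacy:* The efficient mechanism of [2] is $(\epsilon,\delta)$-differentially private. For fixed $\epsilon$, allowing any $\delta=\delta(N)\to0$ does not lower the constant. Indeed, Lemma 1 holds verbatim for the $(\epsilon,\delta)$ linear programs. By compactness, the value for each fixed box tends to $r_\epsilon(a,b)$ as $\delta\to0$. So (1) persists.

### B. Lists of Size Exactly $N$

For mechanisms that need to be accurate only at size $N$, the previous low-privacy lower bound was $\Omega(e^{-2\epsilon}\sqrt N)$; see [11, Section 6].

**Theorem 5.** *(a) For all $\epsilon>0$ and $N\ge2$, every $\epsilon$-DP mechanism on the partitions of sizes $N-1$ and $N$ has expected error at least $\lfloor\sqrt{N/2}\rfloor e^{-\epsilon}$ on some input of size $N$.*

*(b) Fix $\epsilon>0$ and $\eta\in(0,1)$. There is $c>0$ such that, for all large $N$ and every $\epsilon$-DP mechanism $\mathcal A$ on $\mathcal P$, some $f$ of size $N$ satisfies*
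$$\Pr\big[\|\mathcal A(f)-f\|\le(1-\eta)C(\epsilon)\sqrt N\big]\le e^{-c\sqrt N}.$$

*Proof of (a):* Let $m=\lfloor\sqrt{N/2}\rfloor$. Let $f^\emptyset$ be $(2m-1,\dots,1,0)$ with $N-2m^2$ added to its first entry. For $S\subseteq\{1,\dots,2m\}$, obtain $f^S$ by adding $1$ to the entries in $S$. This is a partition of size $N-m+|S|$. From an output $y$ form $\hat S=\{i\le2m:y_i>f_i^\emptyset\}$. Then $\|y-f^S\|\ge|\hat S\triangle S|$.

Choose uniformly a set $U$ of size $m-1$ and distinct $i,j\notin U$. Comparing both inputs below with their common neighbor $f^U$ gives
$$\Pr_{f^{U\cup\{i\}}}[i\notin\hat S]+\Pr_{f^{U\cup\{j\}}}[i\in\hat S]\ge q .$$
For a uniform $m$-set $S$, the two terms average to $\mathbb E|S\setminus\hat S|/m$ and $\mathbb E|\hat S\setminus S|/m$. Hence $\mathbb E|\hat S\triangle S|\ge mq$. ∎

Part (b) is proved in the appendix.

## VI. Related Work

*a) Private Frequency Lists:* Hay et al. [9] studied sorted degree sequences under squared error, and Blocki et al. [2] introduced the L1 problem. Aldà and Simon [1] proved a lower bound of $\Omega(\sqrt{N/\epsilon})$. Ghazi et al. [6] treat the shuffle and pan-private models.

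The closest works are [15] and [11], and we use several of their ideas. Suresh handles large counts by rows and small counts by columns, and smooths over geometrically growing intervals. Manurangsi splits the list by rank. These ideas underlie the head, tail and blocks of Algorithm 1, and the split in Algorithm 2. The lower bounds of [1], [11], [15] embed Boolean cubes in $\mathcal P$, and our chain for small $\epsilon$ follows the multiscale shape in [11]. Our lower bound replaces single bits by optimally solved boxes, and the separators let a mechanism match it.

*b) Exactly Optimal Mechanisms:* Optimal mechanisms are known for a single count [7] and for scalar additive noise [5]. Padakandla et al. [13] find the asymptotic trade-off for labeled histograms. The linear programming view appears in [7], [8]. Lemma 4 adapts privacy amplification by sampling [10]. Because our sampled cells are dependent, it requires a separate argument.

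*c) Variational Problems for Diagrams:* Definition 2 maximizes an additive boundary functional subject to an area constraint. Problems of this form are familiar from the Wulff construction for limit shapes [14]. Here the optimal private error takes the role of surface tension.

## VII. Conclusions and Future Work

The optimal distortion of a private frequency list is $(1+o(1))C(\epsilon)\sqrt N$, and it can be approached in time nearly linear in $\sqrt N$.

We have no closed form for $C(\epsilon)$ at fixed $\epsilon$, or for $\kappa$. Our thresholds are effective and $R_\epsilon(N)$ can be written as a finite linear program, so $C(\epsilon)$ can in principle be computed to any accuracy. The constant $A$ grows very quickly as $\eta\to0$, and Algorithm 1 is not practical as stated. Algorithm 2 is simple, but we have not tested it on data. Finally, we have not optimized the coefficient of $\ln(1/\delta)$, and the bound of [2] can be better when $\ln(1/\delta)$ is of order $\sqrt N$. The exact trade-off in that regime remains open.

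## Appendix

### Proof of Lemma 2

(a) Write $f=\min(f,b)+(f-b)_+$. Apply optimal mechanisms to the two terms and add the results. Passing to a neighbor changes only one term.

(b) Let $U:\mathcal B(a',b')\to\mathcal B(a,b)$ replace each cell by a rectangle of $k$ rows and $l$ columns. It multiplies distances by $kl$. For an offset $\omega=(u,v)\in\{1,\dots,k\}\times\{1,\dots,l\}$, define
$$S_\omega y=\{(i,j):1\le i\le a',\ 1\le j\le b',\ ((i-1)k+u,\,(j-1)l+v)\in y\}\in\mathcal B(a',b').$$
For uniform $\omega$, each cell is inspected with probability at most $1/(kl)$. Also $S_\omega Ug=g$. Hence $\mathbb E_\omega\|S_\omega y-g\|\le\|y-Ug\|/(kl)$. If $\mathcal A$ is optimal on $\mathcal B(a,b)$, then $g\mapsto S_\omega\mathcal A(Ug)$ is $kl\epsilon$-DP by group privacy. Its error is at most $r_\epsilon(a,b)/(kl)$.

(c) Add $\mathrm{Geo}(\epsilon)$ noise to the row lengths or the column lengths, whichever are fewer. Then clip and sort.

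(d) Assume $a,b\ge1$. Let $F(x)=\sum_{j\le b}\mathbf 1[x\le f_j^*]$, which equals $f_i$ on $(i-1,i]$. Cut the real line into intervals of real length $k$, with a uniformly random shift. At most $a/k+2$ of them meet $(0,a]$. For each of these, release the integral of $F$ plus $\mathrm{Lap}(1/\epsilon)$ noise. This is $\epsilon$-DP. Let $\hat F$ equal the noisy average on each interval.

Averaging a unit step at relative position $u$ in its interval causes L1 error $2ku(1-u)$, which has mean $k/3$. Therefore
$$\mathbb E\int_0^a|\hat F-F|\le\frac{a/k+2}{\epsilon}+\frac{kb}3 .$$
Evaluate $\hat F$ at a uniform point of each $(i-1,i]$. Round randomly to an adjacent integer without bias, which preserves the expected distance to every integer. Then clip and sort. With $k=\sqrt{3a/(\epsilon b)}$ we obtain $r_\epsilon(a,b)\le2\sqrt{ab/(3\epsilon)}+2/\epsilon$. Lemma 1 gives $r_\epsilon(a,b)\le r_\epsilon(ta,tb)/t$, and letting $t\to\infty$ removes the last term. □

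### Proof of Lemma 3

The staircase $(k-1,\dots,1,0)\in\mathcal B(k,k)$ has $m=2k-1$ cells that can be added or removed. Order them along the boundary:
$$(1,k),\ (1,k-1),\ (2,k-1),\ (2,k-2),\ \dots,\ (k,1).$$
Flipping any set $S$ of these cells with no two consecutive gives a partition in the box. Give such sets probability $\pi(S)\propto q^{|S|}$. This is the classical hard-core distribution on a path.

Fix an $\epsilon$-DP mechanism and one of these cells $z$. Let $F$ be the event that the output differs from the staircase at $z$. If $z\notin S$ and $S'=S\cup\{z\}$ is allowed, privacy gives
$$\pi(S)\Pr_S[F]+\pi(S')\Pr_{S'}[F^c]\ge q\,\pi(S)\Pr_{S'}[F]+\pi(S')\Pr_{S'}[F^c]=\pi(S').$$
For fixed $z$ these pairs $(S,S')$ are disjoint. Summing over the pairs and then over $z$ gives $r_\epsilon(k,k)\ge\mathbb E_\pi|S|$.

Given that the cells next to $z$ in the order are absent from $S$, the cell $z$ is present with probability $x=q/(1+q)$. Otherwise it is absent. So every cell is present with probability at most $x$, and hence with probability at least $x(1-2x)\ge q(1-3q)$. This proves the first claim.

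The normalizing sums satisfy $\Xi_m=\Xi_{m-1}+q\,\Xi_{m-2}$, so $m^{-1}\ln\Xi_m\to\ln\frac{1+\sqrt{1+4q}}2$. These functions are convex in $\ln q$ and the limit is differentiable, so their derivatives in $\ln q$ converge. This gives $\mathbb E_\pi|S|/m\to\frac12\big(1-(1+4q)^{-1/2}\big)$. □

### Proof of Theorem 2

*Bounds for all $\epsilon$.* For a chain, put $t_j=\min(a_j,b_j)$. Then $|\Gamma|\ge\sum_{i\le j}t_it_j\ge\frac12(\sum_jt_j)^2$, and Lemma 2(c) gives the upper bound.

The chain of $t$ copies of $(k,k)$ has size $k^2t(t+1)/2$. Letting $t\to\infty$ gives $C(\epsilon)\ge\sqrt2\,r_\epsilon(k,k)/k$, and Lemma 3 gives the lower bound. Lemma 3 at $\epsilon=1$ gives $\kappa\ge1-(1+4/e)^{-1/2}>0.36$. Lemma 2(d) gives $\kappa\le2/\sqrt3$.

*Upper bound as $\epsilon\to0$.* Let $\epsilon\le1$ and take a chain of size $s>0$. Put $x_j=a_1+\dots+a_j$, so that $s=\sum_jb_jx_j$. The pairs with $x_j\le\sqrt{\epsilon s}$ have $\sum a_j\le\sqrt{\epsilon s}$. The pairs with $x_j>\sqrt{s/\epsilon}$ have $\sum b_j\le\sqrt{\epsilon s}$. By Lemma 2(c), these two classes contribute at most $2\sqrt{s/\epsilon}$ to the value.

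Over the remaining pairs, $\sum a_j/x_j\le1+\ln(1/\epsilon)$. This is because the first term is at most $1$ and each later term is at most $\ln(x_j/x_{j-1})$. By the definition of $\kappa$ and Cauchy–Schwarz, these pairs contribute at most
$$\frac\kappa{\sqrt\epsilon}\sum\sqrt{a_jb_j}\le\frac\kappa{\sqrt\epsilon}\sqrt{s\,(1+\ln(1/\epsilon))}.$$
Thus $C(\epsilon)\le\big(2+\kappa\sqrt{1+\ln(1/\epsilon)}\big)/\sqrt\epsilon$.

*Lower bound as $\epsilon\to0$.* Fix $\epsilon_0>0$, integers $a,b\ge1$ and $\theta\in(0,1)$. Put $m=\epsilon_0/\epsilon$. For each integer $j$ with $1/\theta\le e^{j\theta}\le\theta m$, let
$$k_j=\lfloor e^{j\theta}\rfloor,\qquad l_j=\lfloor me^{-j\theta}\rfloor .$$
There are $J\sim\theta^{-1}\ln(1/\epsilon)$ such indices, and $(1-\theta)^2m\le k_jl_j\le m$.

Consider the chain of pairs $(k_ja,l_jb)$ in increasing order of $j$. By Lemma 2(b), each pair contributes at least $(1-\theta)^2m\,r_{\epsilon_0}(a,b)$. The size is at most $abm\sum_{i\le j}e^{-(j-i)\theta}\le abmJ/(1-e^{-\theta})$. Hence
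$$\liminf_{\epsilon\to0}\frac{C(\epsilon)}{\sqrt{\ln(1/\epsilon)/\epsilon}}\ge(1-\theta)^2\sqrt{\frac{1-e^{-\theta}}\theta}\ \ r_{\epsilon_0}(a,b)\sqrt{\frac{\epsilon_0}{ab}}.$$
Let $\theta\to0$ and take the supremum over $\epsilon_0,a,b$. □

### Proof of Lemma 4

Assume $a,b\ge1$, so that $\epsilon\le T$. Put $p=1/(2T)$. Choose an integer $m=m(T)$ with
$$\theta:=\frac{e^{6T/m}}{1+pe^{-2T}}<1 .$$
In particular $e^{6T/m}\le2$ and $m\ge4T$. Set $k=\lceil a/m\rceil$, $l=\lceil b/m\rceil$, $a'=\lfloor a/k\rfloor$, $b'=\lfloor b/l\rfloor$ and $\epsilon'=kl\epsilon$.

Since $a',b'\le m$, an optimal $\epsilon'$-DP mechanism $\mathcal A'$ on $\mathcal B(a',b')$ can be found in $O_T(1)$ operations. With $U$ and $S_\omega$ as in the proof of Lemma 2(b), define
$$\mathcal A(f)=U\mathcal A'(S_\omega f),$$
where $\omega$ is uniform and is not released.

*Accuracy.* We can obtain $US_\omega f$ from $f$ in two steps. First replace each band of $k$ rows by copies of its sampled row, and delete the fewer than $k$ leftover rows. The drops of $f$ across the bands telescope, so this costs at most $(k-1)b$. Then move each entry to an adjacent multiple of $l$, which costs at most $(l-1)a$. Thus
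$$\|US_\omega f-f\|\le 2ab/m\le2T/(m\epsilon).$$
By Lemma 2(b), $\mathcal A$ has expected error at most $r_\epsilon(a,b)+1/(2\epsilon)$.

*Privacy.* Fix an output. Let $P_f$ be its probability under $\mathcal A(f)$, and $P_{f,\omega}$ its probability given $\omega$. We claim that neighbors $f,f'$ satisfy
$$P_{f'}-P_f\le e^{6T/m}(e^\epsilon-1)P_f .$$
This is immediate if $kl=1$. Otherwise $kl\le2ab/m$, so $\epsilon'\le2T/m$. For any two offsets,
$$\epsilon'\|S_\omega f-S_{\omega'}f\|=\epsilon\|US_\omega f-US_{\omega'}f\|\le4T/m .$$
Group privacy therefore gives $P_{f,\omega}\le e^{4T/m}P_f$. At most one offset inspects the cell in which $f$ and $f'$ differ. So
$$P_{f'}-P_f\le\frac{e^{\epsilon'}-1}{kl}\,e^{4T/m}P_f\le\epsilon\,e^{6T/m}P_f ,$$
which proves the claim.

In particular $\mathcal A$ is $2\epsilon$-DP, so $P_\emptyset\ge e^{-2T}P_f$ for every $f$ in the box. The final mechanism runs $\mathcal A$ on the empty list with probability $p$, and on $f$ otherwise. This adds at most $p\,ab\le1/(2\epsilon)$ to the error. Its output probabilities satisfy
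$$Q_f=(1-p)P_f+pP_\emptyset\ge(1-p)(1+pe^{-2T})P_f .$$
Therefore $Q_{f'}\le(1+\theta(e^\epsilon-1))Q_f$. Finally,
$$1+\theta(e^\epsilon-1)=e^\epsilon\big(1-(1-\theta)(1-e^{-\epsilon})\big)\le e^{(1-\gamma)\epsilon}$$
for $\gamma=(1-\theta)e^{-T}$, because $1-e^{-\epsilon}\ge\epsilon e^{-T}$. □

### Proof of Theorem 3

*Privacy.* The head, tail, separators and groups occupy fixed, disjoint rows. Each Laplace stage is $\epsilon/2$-DP. The treatment of a group depends only on the released separator values. Clipping maps neighbors to equal or neighboring inputs. Lemma 4 and Fact 1 now give $(1-\gamma)\epsilon$-DP.

*The layout.* The condition $n\ge n_0$ and the definitions give
$$\Lambda\le\alpha^8n,\qquad\epsilon\Lambda\ge\alpha^{-8},\qquad\tau\le\alpha^9,\qquad\frac nh\le\frac1{\epsilon\tau}\le\frac L{\epsilon\tau}=\frac\Lambda\alpha .$$
Put $t_s=1+\tau i_s$. Then $t_s/2\le k_s\le t_s$, so $1+\tau/2\le t_{s+1}/t_s\le1+\tau$. For $1\le j\le J$, minimality of $J$ gives $t_{(j-1)K}\le1+1/\epsilon$. Hence $(J-1)K\le3L/\tau$. Since $2K\tau\le1$,
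$$(J+1)K\le4L/\tau=4\epsilon\Lambda/\alpha,\qquad\text{that is,}\qquad J+1\le4\alpha^4\epsilon\Lambda.\tag{5}$$
Each block in group $j$ has $k_s\le(1+\tau)^Kt_{(j-1)K}\le6d_{j-1}$. Thus, for $1\le j\le J$,
$$a_j\le6Kd_{j-1},\qquad d_{j-1}\le d_j,\qquad d_{j-1}\le1+1/\epsilon=O(M).\tag{6}$$

*The chain.* Assume $|f|\le n$. Let $\mu_j$ be the true mean on separator $j$, and put $b_j=\lfloor\mu_{j-1}\rfloor-\lfloor\mu_j\rfloor$. All entries in group $j$ lie in $[\mu_j,\mu_{j-1}]$.

The rectangles with rows $1,\dots,i_{(j-1)K}$ and columns $\lfloor\mu_j\rfloor+1,\dots,\lfloor\mu_{j-1}\rfloor$ are disjoint and lie in $f$. So $\sum_ji_{(j-1)K}b_j\le n$. Also $\sum_jb_j\le f_{h+1}\le n/h$. By (6) and $d_{j-1}\le1+\tau i_{(j-1)K}$,
$$\sum_ja_jb_j\le6K(\tau n+n/h)\le12\alpha^{-6}\Lambda\le\alpha n .$$
Furthermore,
$$|\Gamma_f|\le\sum_ja_j\lfloor\mu_{j-1}\rfloor=\sum_ja_j\lfloor\mu_j\rfloor+\sum_ja_jb_j\le|f|+\alpha n .$$
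This proves (3).

*The noise.* Draw a Laplace variable $Z_s$ for every block $s\le JK$, whether or not it is used. Put $Y_s=(|Z_s|-M)_+$ and $\bar Y_j=Y_{(j-1)K}+Y_{jK}$. Let $W_0$ be the sum of the absolute values of the $2h$ head and tail noises, and set
$$W=W_0+\sum_{s\le JK}Y_s+K\sum_{j\le J}Y_{jK}.$$
We have $\mathbb EY_s=(2/\epsilon)e^{-1/(2\alpha)}=O(\alpha^2/\epsilon)$ and $h\le2\alpha\epsilon\Lambda$. By (5), $\mathbb EW=O(\alpha\Lambda)$.

*Head and tail.* Every tail row has index above $n/h$, and so has length below $h$. The first $h$ columns therefore describe the tail completely. The head and tail together contribute error at most $2W_0$.

*Clipping and widths.* We have $\ell_j\le\mu_j+Y_{jK}/d_j$ and $u_j\ge\mu_{j-1}-Y_{(j-1)K}/d_{j-1}$. By (6), clipping group $j$ costs at most $6K\bar Y_j$. This sums to $O(W)$.

The excess width $e_j=(w_j-b_j)_+$ is at most $3+(4M+\bar Y_j)/d_{j-1}$. Again by (6),
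$$a_je_j=O\big(K(M+\bar Y_j)\big).\tag{7}$$

*Separators and large groups.* Replacing block $s$ by its true mean costs at most $(k_s-1)(f_{i_s}-f_{i_{s+1}})$. Over all blocks this is at most
$$\tau\sum_si_s(f_{i_s}-f_{i_{s+1}})\le\tau n=\alpha\Lambda .$$
Noise adds $|Z_s|\le M+Y_s$ for each block estimated in this way, and rounding at most doubles the total. It remains to sum the terms $M$.

The separators contribute $(J+1)M=O(\alpha^3\Lambda)$. By (3), (5) and (7), the number of large groups is at most
$$\frac\epsilon T\sum_ja_j(b_j+e_j)=\frac\epsilon T\,O(\alpha^{-6}\Lambda+W).$$
Each contributes at most $KM$, and $KM\epsilon/T=\alpha^7$. So separators and large groups have total error $O(\alpha\Lambda+W)$.

*Small groups.* Let $X_j$ be the error of the box mechanism relative to its clipped input. We have shown that
$$\|\tilde f-f\|\le\sum_{j\text{ small}}X_j+O(\alpha\Lambda+W).$$
Condition on the collection $Z$ of all Laplace variables. The $X_j$ are then independent and lie in $[0,T/\epsilon]$. By Lemma 4, Lemma 2(a), (b), (d) and (7),
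$$\mathbb E[X_j\mid Z]\le r_\epsilon(a_j,b_j)+2\sqrt{a_je_j/\epsilon}+1/\epsilon\le r_\epsilon(a_j,b_j)+O\big(\alpha^{-3}/\epsilon+K\bar Y_j\big).$$
Here we used $\sqrt{KM/\epsilon}=\alpha^{-3}/\epsilon$ and $\sqrt{K\bar Y_j/\epsilon}\le1/\epsilon+K\bar Y_j$. By (5), these conditional means sum to at most $v(\Gamma_f)+O(\alpha\Lambda+W)$.

*The exponential moment.* Since $\lambda X_j\le\alpha$, we have $e^{\lambda X_j}\le1+(1+\alpha)\lambda X_j$. Also $v(\Gamma_f)\le C(\epsilon)\sqrt{2n}=O(\Lambda)$ by (2). Hence, for some $c_0=c_0(\bar\epsilon)$,
$$\mathbb E\big[e^{\lambda\|\tilde f-f\|}\mid Z\big]\le\exp\big(\lambda\,[\,v(\Gamma_f)+O(\alpha\Lambda)+c_0W\,]\big).$$
After the repeated terms $Y_{jK}$ are combined, $W$ is a sum of independent non-negative variables. Conditional on being nonzero, each is exponential with mean at most $4K/\epsilon$. For small $\alpha$ we have $\lambda c_0\cdot4K/\epsilon=4c_0\alpha^9\le1/2$. Each such variable $\xi$ therefore satisfies $\mathbb Ee^{\lambda c_0\xi}\le1+2\lambda c_0\mathbb E\xi$. So $\mathbb Ee^{\lambda c_0W}\le e^{2\lambda c_0\mathbb EW}$, and (4) follows. □

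### Proof of Theorem 4

*Privacy.* Steps 1 and 2 cost $2\beta$ and $4\beta$. Given $b$, passing to a neighbor changes one coordinate of $(f_1^*,\dots,f_b^*,g_1,g_2,\dots)$ by $1$. The stopping rule only post-processes the noisy sequence. So step 3 costs $\epsilon-6\beta$.

*The cover.* Let $m=\min_b(b+f^*_{b+1})$. Then $f^*_{b+1}\ge m-b$ for all $b$. Hence $N\ge m(m+1)/2$, and $m\le\sqrt{2N}$. For integers $t\ge1$, writing $s=s(a)$, we have
$$\Pr[b+f^*_{b+1}\ge m+t]\le\Big(m+t+\frac1{1-e^{-\beta}}\Big)e^{-\beta t},$$
$$\Pr[a=f^*_{b+1}+t]\le e^{-\beta t},\qquad\Pr[s=t]\le e^{-\beta t}.$$
The first bound compares with the minimizer and uses that the score is at least $b$. The second compares with $a=f^*_{b+1}$, where $s(a)=0$. For the third, given $b$, at most one $a$ has $s(a)=t$. Then $s(a+t)=0$, so the score at $a+t$ is smaller by $t$.

Let $D$ be the number of noise variables used. Since $g_i=0$ for $i>a+s$, each row after $a+s$ stops the algorithm with probability at least $1/2$. Consequently, with probability at least $1-\delta/2$,
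$$s=O_\beta(\ln(2/\delta)),\qquad D\le D_\delta:=\sqrt{2N}+O_\beta\big(\ln((N+2)/\delta)\big).$$
Integrating these tails gives $\mathbb Es^2=O_\beta(1)$ and $\mathbb ED\le\sqrt{2N}+O_\beta(\ln(N+2))$.

*Error.* Write $f=\min(f,b)+g$, and let $Z_1,Z_2,\dots$ be the noise variables in the order drawn. The error is at most $\sum_{t\le D}|Z_t|$ plus the mass of the unread rows of $g$.

By Wald's identity the first term has mean $\nu\,\mathbb ED$. The second is at most $s$. It vanishes unless one of the noises on rows $a+1,\dots,a+s$ is nonzero, which has conditional probability at most $s\nu$. Its mean is therefore at most $\nu\,\mathbb Es^2$. This proves the bound in expectation.

For the tail, put $p=e^{-(\epsilon-6\beta)}\le e^{-1/2}$. For small enough $\lambda=\lambda(\beta)>0$,
$$\mathbb Ee^{\lambda|Z_1|}\le1+\lambda\,\mathbb E\big[|Z_1|e^{\lambda|Z_1|}\big]=1+\lambda\nu\,\frac{e^\lambda(1-p)^2}{(1-pe^\lambda)^2}\le e^{(1+\beta)\lambda\nu}.$$
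So with probability at least $1-\delta/2$ we have $\sum_{t\le D_\delta}|Z_t|\le(1+\beta)\nu D_\delta+\lambda^{-1}\ln(2/\delta)$. Since $\nu\le2$, a union bound gives the stated tail.

*Time.* The scores in steps 1 and 2 are piecewise linear with $O(\sqrt{N+1})$ pieces. Each can be sampled by summing a geometric series on every piece, choosing a piece, and inverting within it. The remaining work consists of $D$ binary searches, sorting, and merging two lists of runs. The tail bound on $D$ gives the stated expected time. □

### Proof of Theorem 5(b)

*A dual certificate for one box.* Mix a least favorable distribution on $\mathcal B(a,b)$ with the uniform distribution, giving the latter weight $\eta/4$. The result $\pi$ has full support. Under $\pi$, every $\epsilon$-DP mechanism has average error at least $(1-\eta/4)r_\epsilon(a,b)$.

Let $\mathcal K$ be the cone of non-negative functions $H$ on the box with $H(g)\le e^\epsilon H(g')$ for all neighbors. Minimizing the average error is a linear program with constraints $P(y\mid\cdot)\in\mathcal K$ and $\sum_yP(y\mid g)=1$. Write the optimal multipliers of the equalities as $\pi(g)\phi(g)$. Duality gives $\mathbb E_\pi\phi\ge(1-\eta/4)r_\epsilon(a,b)$ and
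$$\sum_g\pi(g)H(g)\big(\|y-g\|-\phi(g)\big)\ge0\qquad\text{for all }y\in\mathcal B(a,b),\ H\in\mathcal K.\tag{8}$$

*Many boxes.* Write $C=C(\epsilon)$. Fix a chain of positive size with $v(\Gamma)\ge(1-\eta/4)C\sqrt{|\Gamma|}$, and let $t=\lfloor\sqrt{N/|\Gamma|}\rfloor$. The chain $\Gamma^t$ has size at most $N$. It consists of $\Theta(\sqrt N)$ boxes from a fixed finite list. Let $\pi_j,\phi_j$ be their certificates, and draw the $g^j\sim\pi_j$ independently.

For some integer $p\ge0$ we have $|\Phi(g)|=N-p$ with probability at least $1/(N+1)$. Fix this $p$, and let $f$ be $\Phi(g)$ with $p$ added to its first entry. From $y=\mathcal A(f)$ obtain the $y^j$ by subtracting all offsets, clipping, and sorting within each box. Then
$$\|y-f\|\ge\sum_jD_j+\sum_j\phi_j(g^j),\qquad D_j=\|y^j-g^j\|-\phi_j(g^j).$$

Given $y$ and $g^1,\dots,g^{j-1}$, the law of $g^j$ is proportional to $\pi_jH$, where $H(g^j)=\Pr[y\mid g^1,\dots,g^j]$. Privacy and independence of the later boxes imply $H\in\mathcal K$. By (8), $D_j$ has non-negative conditional mean. So, given $y$, the partial sums of the $D_j$ form a submartingale with bounded increments. Under the prior, the $\phi_j(g^j)$ are independent and bounded.

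By the Azuma–Hoeffding inequality, except with probability $e^{-\Omega(\sqrt N)}$ we have both
$$\sum_jD_j\ge-\tfrac\eta8C\sqrt N,\qquad\sum_j\phi_j(g^j)\ge(1-\tfrac\eta4)\,t\,v(\Gamma)-\tfrac\eta8C\sqrt N .$$
For large $N$ these imply $\|y-f\|>(1-\eta)C\sqrt N$. Conditioning on $|f|=N$ multiplies the exceptional probability by at most $N+1$, so it remains $e^{-\Omega(\sqrt N)}$. Some input of size $N$ therefore satisfies the claim. □
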